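# The Sign of Quantum Corrections to Transmission Moments in Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity with two ideal leads carrying arbitrary finite numbers of channels $(N_1,N_2)$, and ask on which side of the many-channel approximation the exact moments of the transmission eigenvalues lie. For $\beta=2$, the approximate moment minus the exact one has the sign of $m(m^2-1)$ at every real order $m>-|N_1-N_2|-1$. For positive integer $m$, this difference is at most a fraction $(m-1)/(4N_1N_2)$ of the approximate value. For $\beta=1$, the weak localization correction to the mean number of eigenvalues above a threshold is exactly $-p(1-p)$, where $p$ is an explicit probability. Every moment of positive order therefore lies below its $\beta=2$ value, by less than $1/4$. A companion identity holds for $\beta=4$. Finally, the sum of the first $m$ integer moments is strictly increasing in $\beta$ on the whole half-line $\beta>0$.

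## 1. Introduction

Transport through a chaotic cavity attached to two ideal leads is governed by the eigenvalues $\lambda_i\in[0,1]$ of $tt^\dagger$, where $t$ is the transmission matrix. Let the leads carry $N_1\le N_2$ channels, and put
$$N=N_1,\qquad \mu=N_2-N_1,\qquad \tilde N=N_1+N_2,\qquad c=\mu^2/\tilde N^2 .$$
In Random Matrix Theory the eigenvalues have the joint probability density (jpd) [2, 3]
$$P_\beta(\lambda_1,\dots,\lambda_N)\propto\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{i=1}^N\lambda_i^{\frac\beta2(\mu+1)-1}.\tag{1}$$
The physical values of the Dyson index are $\beta=1,2,4$, but (1) makes sense for every $\beta>0$. If $\rho_\beta$ is the average density, normalized to $N$, the moments are
$$M_\beta(m)=\Big\langle\sum_i\lambda_i^m\Big\rangle_\beta=\int_0^1x^m\rho_\beta(x)\,dx,\qquad m>-\tfrac\beta2(\mu+1).\tag{2}$$
In natural units, $M_\beta(1)$ is the average conductance and $M_\beta(1)-M_\beta(2)$ is the average shot noise. For $\beta=2$ one has $\rho_2(x)=K_N(x,x)$, where
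$$K_N(x,y)=\sum_{n=0}^{N-1}\phi_n(x)\phi_n(y),\qquad \phi_n(x)=\sqrt{2n+\mu+1}\;x^{\mu/2}P_n^{(\mu,0)}(1-2x),\tag{3}$$
and the $\phi_n$ are orthonormal on $[0,1]$.

For many channels, $\rho_\beta$ is usually replaced by the $\beta$-independent density [2, 4]
$$\rho_\infty(x)=\frac{\tilde N}{2\pi x}\sqrt{\frac{x-c}{1-x}},\qquad c<x<1 .\tag{4}$$
We denote its moments by $M_\infty(m)$. Those of integer order are generated by [4, 5]
$$h_\infty(z)=\int\frac{\rho_\infty(x)\,dx}{1-zx}=\frac{\tilde N}2\sqrt{\frac{1-cz}{1-z}}-\frac\mu2,\qquad z<1.\tag{5}$$

Vivo and Vivo [1] evaluated $M_2(m)$ for all real $m>-\mu-1$, and tabulated five of its values next to those of $M_\infty(m)$. In all five rows the exact number is the smaller one. Novaes [6] remarked on the same ordering when discussing his plots of integer moments. This raises the following question. *Do the corrections to (4) have a definite sign for every number of channels and every order of the moment, including the regime where the expansion in $1/\tilde N$ is of no use?*

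The closest earlier results are of four kinds:

1. The first two moments are simple rational functions of $N_1,N_2,\beta$ [7, 8, 9], so the question can be settled for them by inspection.
2. Exact formulas for higher moments exist for $\beta=1,2,4$ [1, 6, 10, 11] and, at integer order, for general $\beta$ [12, 13]. They do not display the sign of $M_\infty-M_\beta$.
3. The first corrections in $1/\tilde N$ are known at fixed $m$ [4, 14, 15]. In particular, the weak localization correction to the density is asymptotically $\frac14(1-\frac2\beta)[\delta(x-1)-\delta(x-c)]$.
4. The moments obey recurrences, and the densities obey differential equations, for $\beta=2$ [16, 17] and for $\beta=1,4$ [18].

We have not found an answer valid for all orders and all finite $(N_1,N_2)$ in the literature. We prove three results, each for arbitrary $1\le N_1\le N_2$.

* **Result I** (Section 2). For every real $m>-\mu-1$,
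$$\operatorname{sgn}\big[M_\infty(m)-M_2(m)\big]=\operatorname{sgn}\big[m(m^2-1)\big],\tag{6}$$
where $M_\infty(m)=+\infty$ if $\mu=0$ and $m\le-1/2$. For integer $m\ge1$,
$$1-\frac{m-1}{4N_1N_2}\le\frac{M_2(m)}{M_\infty(m)}\le1 .\tag{7}$$
For integer $2\le m\le\tilde N$,
$$M_\infty(m)-M_2(m)\le\frac{B(m)}{1-(m-1)^2/\tilde N^2},\tag{8}$$
with equality at $m=2$. Here $-B(m)$ is the first perturbative correction [14, 15], given by
$$\sum_mB(m)z^m=\frac{(N_1N_2)^2}{\tilde N^5}\,\frac{z^2}{(1-z)^{3/2}(1-cz)^{5/2}} .\tag{9}$$

* **Result II** (Section 3). Let $\nu_\beta(x)=\int_x^1\rho_\beta$ be the mean number of eigenvalues above $x$, and let $p(x)$ be the probability that this number is odd when $\beta=1$. Then
$$\nu_1(x)=\nu_2(x)-p(x)\big(1-p(x)\big),\qquad p(x)=\frac12\int_x^1K_N(y,1)\frac{dy}{\sqrt y}.\tag{10}$$
If $N_1$ and $N_2$ are even, then also
$$2\nu_4\big(x;\tfrac{N_1}2,\tfrac{N_2}2\big)=\nu_2(x;N_1,N_2)+p(x)^2 .\tag{11}$$
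Consequently $0<M_2(m)-M_1(m)<1/4$ for all real $m>0$. Together with (6), this gives
$$M_1(m)<M_2(m)<M_\infty(m)\qquad\text{for all real }m>1.\tag{12}$$

* **Result III** (Section 4). For every integer $m\ge1$, the sum
$$M_\beta(1)+M_\beta(2)+\dots+M_\beta(m)\tag{13}$$
is a strictly increasing function of $\beta\in(0,\infty)$.

Result II is deduced from the superposition and decimation theorems of Forrester and Rains [19]. Result III uses the parametrization of (1) due to Killip and Nenciu [20]. Both inputs are stated where they are needed.

## 2. The sign and size of the error for $\beta=2$

Write
$$D(m)=M_\infty(m)-M_2(m),\qquad R(m)=M_2(m)/M_\infty(m).$$
We may assume that $M_\infty(m)$ is finite, since (6) is otherwise immediate. We first treat $-2<m<2$, and then reach the other orders in unit steps.

**Orders between $-2$ and $2$.** We use the standard loop equation. For $z<1$, $z\ne0$, put $h(z)=\sum_i(1-z\lambda_i)^{-1}$ and $\psi(x)=x(1-x)/(1-zx)$. Since $\psi$ vanishes at $0$ and $1$, the integral of $\sum_i\partial_i[\psi(\lambda_i)P_2]$ is zero. Hence
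$$\Big\langle\sum_{i,j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}+\mu\sum_i\frac{\psi(\lambda_i)}{\lambda_i}\Big\rangle_2=0,$$
where the terms with $i=j$ mean $\psi'(\lambda_i)$. Now
$$z\,\frac{\psi(x)-\psi(y)}{x-y}=1-\frac{1-z}{(1-zx)(1-zy)},\qquad z\,\frac{\psi(x)}x=1-\frac{1-z}{1-zx}.$$
Substituting, and comparing with (5), we find
$$\big\langle h^2+\mu h\big\rangle_2=\frac{N_1N_2}{1-z}=h_\infty^2+\mu h_\infty .\tag{14}$$

Both densities have mass $N$, so $D(0)=0$. The term of first order in $z$ in (14) gives $D(1)=0$. If $\mu\ge1$, set $z=-t$, multiply by $t$ and let $t\to\infty$. Since $th\le\sum_i\lambda_i^{-1}$ and $h\le N$, dominated convergence gives $\mu M_2(-1)=N_1N_2=\mu M_\infty(-1)$. Thus $D(-1)=0$.

For $t>0$ the variable $h(-t)$ is positive and has positive variance. The function $y^2+\mu y$ increases on $y>0$, so (14) implies
$$\Theta(t):=\int_0^1\frac{\rho_\infty(x)-\rho_2(x)}{1+tx}\,dx>0 .\tag{15}$$

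Let $k\in\{-1,0,1,2\}$ and $k-1<m<k$. The case $k=-1$ arises only if $\mu\geq1$. Euler's beta integral gives
$$\int_0^\infty\frac{(-tx)^k}{1+tx}\,\frac{dt}{t^{m+1}}=-\frac{\pi}{\sin\pi m}\,x^m .$$
As a function of $x$, the difference between $(-tx)^k/(1+tx)$ and $1/(1+tx)$ is a multiple of $1/x$ if $k=-1$, and a combination of $1$ and $x$ otherwise. These functions integrate to zero against $\rho_\infty-\rho_2$. Applying Tonelli's theorem to each density separately, we obtain
$$D(m)=-\frac{\sin\pi m}{\pi}\int_0^\infty\Theta(t)\,\frac{dt}{t^{m+1}} .\tag{16}$$
With (15), this proves (6) for all admissible $m$ in $(-2,2)$.

**All other orders.** Put $e(m)=mM_2(m)$, $e_\infty(m)=mM_\infty(m)$ and $\kappa(x)=K_N(x,1)$. In Appendix A we show that
$$e(m)=\int_0^1(1-x^m)\,\kappa(x)^2dx,\qquad m>-\mu-1 .\tag{17}$$
It follows that, for $m>-\mu$,
$$s(m):=2e(m)-e(m+1)-e(m-1)=\int_0^1x^{m-1}(1-x)^2\kappa(x)^2dx>0 .\tag{18}$$

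Introduce the difference operator
$$\mathcal Lu(m)=u(m+1)-u(m)-c\,[u(m)-u(m-1)]-\frac{1-c}{2m}\,u(m).$$
For $m>-\mu$ and $|m|\ge1$, the two appendices give
$$\mathcal Le(m)=-\frac{m^2s(m)}{\tilde N^2},\qquad\mathcal Le_\infty(m)=0 .\tag{19}$$
The first relation is a form, special to the weight in (1), of the known Jacobi recurrences [16, 17, 18]. Treating the finite-size term as a source follows the approach of [21] to the Gaussian ensemble. What matters here is that the source has a fixed sign, by (18).

Consider the discrete Wronskian
$$W(m)=e(m)e_\infty(m+1)-e_\infty(m)e(m+1)=e_\infty(m)\,e_\infty(m+1)\,\big[R(m)-R(m+1)\big].\tag{20}$$
Evaluating $e\,\mathcal Le_\infty-e_\infty\mathcal Le$ by means of (19) gives
$$W(m)-c\,W(m-1)=\frac{m^2s(m)\,e_\infty(m)}{\tilde N^2}.\tag{21}$$
The right side has the sign of $m$.

For $0<m<1$ we already know that $R(m)>1>R(m+1)$, so $W(m)>0$. Also $W(0)=0$. By (21), $W(m)>0$ for every $m>0$, that is,
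$$R(m+1)<R(m),\qquad m>0 .\tag{22}$$
Since $R(1)=1$ and $R<1$ on $(1,2)$, we conclude that $R(m)<1$ for all $m>1$.

Now let $\mu\ge1$. For $-2<m<-1$ we have $R(m)>1>R(m+1)$, so $W(m)>0$. Also $W(-1)=0$. For $-\mu<m\le-1$, equation (21) gives $cW(m-1)>W(m)$. Hence $W(m)>0$ and $R(m)>R(m+1)$ throughout $-\mu-1<m<-1$. Therefore $R>1$ on this interval, and (6) is proved.

**Size of the error.** From now on $j\ge1$ is an integer. The inequality of arithmetic and geometric means gives $jx^{(j-1)/2}(1-x)\le1-x^j\le1$. By (17) and (18), it follows that $j^2s(j)\le e(j)$.

The sequence $e(j)$ increases by (17), and $e_\infty(j)=e(j)/R(j)$ increases by (22). Iterating (21) from $W(0)=0$ therefore gives
$$W(j)\le\frac{e(j)e_\infty(j)}{(1-c)\tilde N^2}=\frac{e(j)e_\infty(j)}{4N_1N_2}.$$
Since $e(j)\le e_\infty(j+1)$, equation (20) yields $R(j)-R(j+1)\le1/(4N_1N_2)$. Summation over $j$ proves (7).

To prove (8), define $s_\infty$ from $e_\infty$ by the second difference in (18). The relations (19) can be rearranged as
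$$\Big(1-\frac{j^2}{\tilde N^2}\Big)\frac{s(j)}{e(j)}=(1-c)\Big[1-\frac1{2j}-\frac{e(j-1)}{e(j)}\Big],\qquad
\frac{s_\infty(j)}{e_\infty(j)}=(1-c)\Big[1-\frac1{2j}-\frac{e_\infty(j-1)}{e_\infty(j)}\Big].$$
The first bracket does not exceed the second, because $W(j-1)\ge0$. Since $s(j)>0$ and $e(j)\le e_\infty(j)$, we get
$$s(j)\le\frac{s_\infty(j)}{1-j^2/\tilde N^2},\qquad1\le j<\tilde N .\tag{23}$$

The sequence $E(j)=jD(j)$ vanishes at $j=0,1$ and satisfies
$$E(j+1)-E(j)=c\,[E(j)-E(j-1)]+\frac{1-c}{2j}E(j)+\frac{j^2s(j)}{\tilde N^2}.$$
Thus $E(m)$ is a linear combination of $s(1),\dots,s(m-1)$ with nonnegative coefficients. By Appendix B, the same combination of $s_\infty(1),\dots,s_\infty(m-1)$ equals $mB(m)$. Now (23) gives (8). Equality holds in (23) for $j=1$, and hence in (8) for $m=2$.

The results of this section can be checked against known values:

1. The exact shot noise [9] gives $D(2)=(N_1N_2)^2/[\tilde N^3(\tilde N^2-1)]$, which is the right side of (8).
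2. For $N_1=N_2=1$ one has $M_2(\frac12)=2/3$ and $M_\infty(\frac12)=2/\pi$. The ordering seen in [1] is reversed at this order, as (6) requires.
3. Table 1 compares (8) with the five cases computed in [1].

| $\mu$ | $N$ | $m$ | $M_\infty-M_2$ from [1] | $B(m)$ | Bound (8) |
|---|---|---|---|---|---|
| 4 | 57 | 3 | 0.0008 | 0.000794 | 0.000794 |
| 4 | 87 | 7 | 0.001 | 0.000951 | 0.000952 |
| 12 | 47 | 19 | 0.0028 | 0.00282 | 0.00290 |
| 15 | 57 | 29 | 0.00290 | 0.00290 | 0.00304 |
| 25 | 75 | 59 | 0.00310 | 0.00309 | 0.00347 |

*Table 1. The error of the many-channel formula and its upper bound. The fourth column is a difference of rounded entries of [1], so its last digit is uncertain.*

## 3. An exact form of the weak localization correction

List the eigenvalues in decreasing order. After the substitution $x=1-\lambda$, two theorems of Forrester and Rains [19] for the weight $(1-x)^{(\mu-1)/2}$ on $(0,1)$ read as follows:

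1. Merge two independent $\beta=1$ spectra with channel numbers $(N_1,N_2)$. The first, third, fifth, … points of the merged list have the $\beta=2$ law (1) with the same channel numbers.
2. If $N_1,N_2$ are even, the first, third, fifth, … points of a single $\beta=1$ spectrum have the $\beta=4$ law (1) with channel numbers $(N_1/2,N_2/2)$.

Let $n$ and $n'$ count the eigenvalues above $x$ in two independent $\beta=1$ spectra. By the first statement, the $\beta=2$ count is distributed as $\lceil(n+n')/2\rceil$. The sum $n+n'$ is odd with probability $2p(1-p)$, so
$$\nu_2=\nu_1+p(1-p).$$
By the second statement, the $\beta=4$ count is distributed as $\lceil n/2\rceil$. Hence $2\nu_4=\nu_1+p=\nu_2+p^2$, which is (11). The factors of two in (11) account for Kramers degeneracy: both sides refer to the same number of spin-resolved channels.

To compute $p$, differentiate $1-2p(x)=\langle\prod_i\operatorname{sgn}(x-\lambda_i)\rangle_1$. This gives
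$$-2p'(x)=2N\int_{[0,1]^{N-1}}P_1(x,\lambda_2,\dots,\lambda_N)\prod_{i\ge2}\operatorname{sgn}(x-\lambda_i)\,d\lambda_i .\tag{24}$$
The signs cancel the absolute values in the factors $|x-\lambda_i|$. These absolute values are what restricts the hypergeometric evaluation of the density in [1] to even $\beta$. We can therefore apply Aomoto's formula, the one-variable case of Kaneko's integral [22]:
$$\int_{[0,1]^n}\prod_{j<k}|y_j-y_k|\prod_{i}(y_i-x)\,y_i^{\ell}\,dy_i\;\propto\;{}_2F_1(-n,\,2\ell+n+3;\,2\ell+2;\,x).$$
With $n=N-1$ and $\ell=(\mu-1)/2$, it shows that (24) is a constant times
$$x^{(\mu-1)/2}\,{}_2F_1(1-N_1,1+N_2;\mu+1;x).$$
By (A.2), this is a constant times $\kappa(x)/\sqrt x$.

At $x=1$, the right side of (24) is twice the probability density of the largest eigenvalue. By homogeneity of (1), that eigenvalue has distribution function $x^{N_1N_2/2}$. Thus $-2p'(1)=N_1N_2=\kappa(1)$. Since $p(1)=0$, the proof of (10) is complete.

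Formulas expressing $\rho_1$ and $\rho_4$ as a unitary density plus a correction are known [23, 10, 11]. The advantage of (10) and (11) is that the sign and size of the integrated correction can be read off. If $f$ is continuous and of bounded variation on $[0,1]$, then
$$\langle\operatorname{tr}f(tt^\dagger)\rangle_2-\langle\operatorname{tr}f(tt^\dagger)\rangle_1=\int_0^1p(1-p)\,df .\tag{25}$$
For $0<x<1$ both $n=0$ and $n=1$ have positive probability, so $0<p(1-p)\le1/4$. If $f$ is also nondecreasing and nonconstant, we conclude that
$$0<\langle\operatorname{tr}f(tt^\dagger)\rangle_2-\langle\operatorname{tr}f(tt^\dagger)\rangle_1\le\frac{f(1)-f(0)}4 .\tag{26}$$
For $f=x^m$ with $m>0$ the upper bound is strict, because $p$ is continuous and $p(1)=0$. This completes the proof of Result II.

Two comments delimit these inequalities:

1. The constant $1/4$ cannot be improved. For $f=x$ the difference in (26) equals $N_1N_2/[\tilde N(\tilde N+1)]$, which tends to $1/4$ as $N_1=N_2\to\infty$.
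2. For $\beta=4$ there is no fixed ordering with respect to $M_\infty$ on $m\ge1$. Indeed $M_4(1)=N_1N_2/(\tilde N-\frac12)>M_\infty(1)$. As $m\to\infty$, however, $M_4(m)=O(1/m)$ because $\rho_4$ is bounded, while $M_\infty(m)\sim\sqrt{N_1N_2/(\pi m)}$.

## 4. Monotonicity in the Dyson index

The arguments above are tied to $\beta=1,2,4$. For general $\beta$ we pass to independent random variables. Tridiagonal models have been used in a similar spirit to compare rescaled largest eigenvalues of Hermite and Laguerre ensembles at different $\beta$ [24].

Put $\theta=\beta/2$ and $L=2N-1$, and define
$$w_{2k-1}=N_2-k+1,\qquad w_{2k}=N_1-k,\qquad k=1,\dots,N .$$
Then $w_1,\dots,w_L>0$ and $w_{L+1}=0$. Let $\sigma=\sum_i\omega_i\delta_{\lambda_i}$, where the $\lambda_i$ have the law (1) and $(\omega_i)$ is an independent Dirichlet vector with all parameters equal to $\theta$. In particular, $\langle\int x^jd\sigma\rangle=M_\beta(j)/N$.

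The theorem of Killip and Nenciu [20], written in terms of the canonical moments $g_k$ of $\sigma$ [25], states that
$$\int\frac{d\sigma(x)}{1-zx}=\frac1{1-r_1},\qquad r_k=\frac{g_kz}{1-(1-g_k)\,r_{k+1}},\qquad r_{L+1}=0,\tag{27}$$
where $g_1,\dots,g_L$ are independent and
$$g_k\sim\mathrm{Beta}(\theta w_k,\;\theta w_{k+1}+1).\tag{28}$$
The useful variables turn out to be the odds $u_k=g_k/(1-g_k)$.

**Lowering $\beta$ multiplies the odds by independent noise.** Let $\gamma_a$ denote a Gamma variable of shape $a$. Then $u_k$ has the law of $\gamma_{\theta w_k}/\gamma_{\theta w_{k+1}+1}$, with independent numerator and denominator. For $a<a'$, the variable $\gamma_a$ has the law of $\gamma_{a'}$ times an independent $\mathrm{Beta}(a,a'-a)$ variable. Hence, for $\theta<\theta'$,
$$\big(u_k(\theta)\big)_{k}\overset{d}{=}\big(u_k(\theta')\,Z_k\big)_{k},\qquad Z_k=b_k/b_k',\tag{29}$$
where all variables on the right are independent, $b_L'=1$, and
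$$b_k\sim\mathrm{Beta}\big(\theta w_k,(\theta'-\theta)w_k\big),\qquad b_k'\sim\mathrm{Beta}\big(\theta w_{k+1}+1,(\theta'-\theta)w_{k+1}\big)\quad(k<L).$$
We have $\langle b_k\rangle=\theta/\theta'$. Thanks to the shift by one in (28), $\langle1/b_k'\rangle=\theta'/\theta$ for $k<L$. Therefore
$$\langle Z_k\rangle=1\quad(k<L),\qquad\langle Z_L\rangle=\theta/\theta'<1 .\tag{30}$$

**Partial sums of moments are concave in each $u_k$.** Write $F\succeq0$ if the power series $F(z)$ has nonnegative coefficients. Set
$$F_k=\frac1{1-r_k},\qquad X_k=u_kF_{k+1},\qquad H_k=\frac1{1+(1-z)X_k},\qquad H_{L+1}=1 .$$
Equation (27) shows that $F_k\succeq0$, and gives successively
$$F_k=\frac{1+X_k}{1+(1-z)X_k},\qquad(1-z)F_k=1-zH_k,\qquad H_k=\frac{1-g_k}{1-g_kzH_{k+1}} .\tag{31}$$
The last relation implies $H_k\succeq0$, by downward induction on $k$.

Fix $j$, and let a dot denote $\partial/\partial u_j$. The first relation in (31) gives
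$$\dot F_k=zH_k^2\dot X_k,\qquad-\frac{\ddot F_k}{1-z}=2zH_k^3\dot X_k^2+zH_k^2\Big(-\frac{\ddot X_k}{1-z}\Big).\tag{32}$$
For $k=j$ we have $\dot X_j=F_{j+1}$ and $\ddot X_j=0$. For $k<j$ we have $\dot X_k=u_k\dot F_{k+1}$ and $\ddot X_k=u_k\ddot F_{k+1}$. Downward induction from $k=j$ yields
$$\dot F_1\succeq0,\qquad-\ddot F_1/(1-z)\succeq0 .$$

The coefficient of $z^m$ in $F_1/(1-z)$ is
$$S_m(u_1,\dots,u_L)=\int(1+x+\dots+x^m)\,d\sigma(x).$$
This bounded function is thus nondecreasing and concave in each $u_j$ separately. For $m\ge1$ it is strictly concave in $u_1$. Indeed, for $j=1$ one has $-\ddot F_1/(1-z)=2zH_1^3F_2^2$, and every coefficient of $H_1$ is positive.

Now apply Jensen's inequality to $Z_1,\dots,Z_L$ in turn. The first application is strict, since $Z_1$ is not constant. With (29), (30) and monotonicity in $u_L$, we obtain
$$\langle S_m\rangle_\theta<\big\langle S_m\big(u_1,\dots,u_{L-1},\tfrac\theta{\theta'}u_L\big)\big\rangle_{\theta'}\le\langle S_m\rangle_{\theta'} .$$
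Since (13) equals $N\langle S_m\rangle-N$, Result III follows.

Summation by parts extends the result to a class of linear statistics. Suppose that
$$f(x)=\sum_{j\ge1}a_jx^j,\qquad a_1\ge a_2\ge\dots\ge0,\qquad0<\sum_ja_j<\infty .\tag{33}$$
Then $f=\sum_m(a_m-a_{m+1})(x+\dots+x^m)$, so $\langle\operatorname{tr}f(tt^\dagger)\rangle_\beta$ is strictly increasing in $\beta$. For $0<z<1$, examples include $x/\sqrt{1-zx}$ and $-\log(1-zx)$. These functions enter the supercurrent of a short Josephson junction [2] and the full counting statistics, respectively.

We close with a check and two comments:

1. By (27), the average conductance and shot noise are $N\langle g_1\rangle$ and $N\langle g_1(1-g_1)(1-g_2)\rangle$. With (28), these reproduce the formulas of [9]. In particular, $M_\beta(1)=N_1N_2/(\tilde N-1+2/\beta)$.
2. The bound $\langle\operatorname{tr}f(tt^\dagger)\rangle_\beta\le\int f\rho_\infty$ holds for all $f$ in (33) if and only if $\beta\le2$. Sufficiency follows from Results I and III, and necessity from the case $f=x$.
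3. Monotonicity in $\beta$ does not extend to all nondecreasing $f$. Take $N_1=N_2=2$. As $\beta\to\infty$, the jpd (1) concentrates at $\{1/3,1\}$, so $\nu_\beta(2/5)\to1$. On the other hand, $\nu_2(2/5)>\nu_2(1/2)=1$.

## 5. Conclusions

We have determined the sign of the error in the many-channel approximation for $\beta=2$, for arbitrary channel numbers and every real order at which the exact moment exists. The sign changes only at $m=1$, at $m=0$ and, for unequal leads, at $m=-1$. Explicit bounds control the size of the error at positive integer orders.

Passing from $\beta=2$ to $\beta=1$ lowers the average of every continuous increasing linear statistic, by at most a quarter of $f(1)-f(0)$. A single function, $K_N(x,1)$, governs both corrections.

For general $\beta$ we have proved monotonicity of the partial sums of moments, and hence of the statistics (33). We have not proved that each individual moment increases with $\beta$ on the whole half-line, and leave this as an open question.

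## Appendix A. The kernel at perfect transmission

Write $\vartheta=x\,d/dx$. The operator $\vartheta+\frac12$ preserves the span of $\phi_0,\dots,\phi_{N-1}$. Let $T$ be its matrix in this orthonormal basis. Then
$$T_{jk}+T_{kj}=\int_0^1(x\phi_j\phi_k)'\,dx=\phi_j(1)\phi_k(1).$$
Consequently
$$(x\rho_2)'=2\sum_j\phi_j\,(\vartheta+\tfrac12)\phi_j=\sum_{j,k}(T_{jk}+T_{kj})\phi_j\phi_k=\kappa^2 .\tag{A.1}$$
Since $x\rho_2=O(x^{\mu+1})$, integrating $mM_2(m)=\int x\rho_2\,d(x^m-1)$ by parts gives (17). We also have
$$\int_0^1\kappa^2dx=\kappa(1)=\sum_{n<N}(2n+\mu+1)=N_1N_2 .$$

By the reproducing property, the polynomial $x^{-\mu/2}\kappa(x)$ of degree $N-1$ is orthogonal to all polynomials of lower degree for the weight $x^\mu(1-x)$. It is therefore proportional to $P_{N-1}^{(\mu,1)}(1-2x)$. With Euler's transformation, this gives
$$\kappa(x)\propto x^{\mu/2}\,{}_2F_1(1-N_1,1+N_2;\mu+1;x)=\frac{x^{\mu/2}}{1-x}\,{}_2F_1(-N_1,N_2;\mu+1;x).\tag{A.2}$$

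For $\chi=(1-x)\kappa$, the hypergeometric equation becomes
$$\vartheta^2\chi=V\chi,\qquad V=\frac{\mu^2}4-\frac{N_1N_2\,x}{1-x}.$$
The square $Y=\chi^2$ then satisfies $\vartheta^3Y=4\vartheta(VY)-2(\vartheta V)Y$. Multiply this equation by $x^{m-1}$ and integrate by parts over $(0,1)$. There are no boundary terms at $0$ when $m>-\mu$. At $x=1$ we have $Y=\vartheta Y=VY=0$ and $\vartheta^2Y=2(N_1N_2)^2$. Using (17) and (18), we find
$$2(N_1N_2)^2-m^3s(m)=-m\mu^2s(m)+4mN_1N_2\,[e(m+1)-e(m)]+2N_1N_2\,[N_1N_2-e(m)].$$
Insert the definition of $s(m)$ in the term containing $\mu^2$, divide by $m\tilde N^2$, and use $4N_1N_2=(1-c)\tilde N^2$. The result is the first relation in (19).

## Appendix B. The many-channel recurrence and its first correction

The function $x^{m-1}(x-c)^{3/2}(1-x)^{1/2}$ vanishes at $x=c$ and $x=1$ for the values of $m$ in (19). Integrating its derivative over $(c,1)$ gives
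$$(m+1)M_\infty(m+1)-\Big[(1+c)m+\frac{1-c}2\Big]M_\infty(m)+c\,(m-1)M_\infty(m-1)=0 .$$
This is the relation $\mathcal Le_\infty=0$.

It remains to show that the sequence $mB(m)$, which vanishes at $m=0,1$, satisfies
$$\mathcal L[mB(m)]=\frac{m^2s_\infty(m)}{\tilde N^2},\qquad m=1,2,\dots\tag{B.1}$$
Put
$$\xi=\frac{1-c}4,\qquad A=(1-z)(1-cz),\qquad y=\sqrt{\frac{1-cz}{1-z}},\qquad v=z\Big(\frac1y\Big)'=-\frac{2\xi z}{Ay}.$$
Then $y'/y=2\xi/A$, and the series (9) equals $\mathcal B=yv^2/(4\tilde N)$. The left side of (B.1) has the generating function
$$A\mathcal B'-2\xi\mathcal B=Ay\,(\mathcal B/y)'=-\xi zv'/\tilde N .$$
By (5), for $m\ge1$ the number $s_\infty(m)$ is the coefficient of $z^m$ in $-(1-z)^2h_\infty'=-\xi\tilde N/y$. Applying $\tilde N^{-2}(z\,d/dz)^2$ to this function also gives $-\xi zv'/\tilde N$. This proves (B.1).

## References

[1] P. Vivo, E. Vivo, *Transmission eigenvalue densities and moments in chaotic cavities from random matrix theory*, arXiv:0801.3026.

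[2] C.W.J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[3] P.J. Forrester, J. Phys. A **39**, 6861 (2006).

[4] P.W. Brouwer, C.W.J. Beenakker, J. Math. Phys. **37**, 4904 (1996).

[5] M. Novaes, Phys. Rev. B **75**, 073304 (2007).

[6] M. Novaes, Phys. Rev. B **78**, 035337 (2008); arXiv:0805.4590.

[7] H.U. Baranger, P.A. Mello, Phys. Rev. Lett. **73**, 142 (1994).

[8] R.A. Jalabert, J.-L. Pichard, C.W.J. Beenakker, Europhys. Lett. **27**, 255 (1994).

[9] D.V. Savin, H.-J. Sommers, Phys. Rev. B **73**, 081307(R) (2006).

[10] G. Livan, P. Vivo, Acta Phys. Pol. B **42**, 1081 (2011).

[11] F. Mezzadri, N.J. Simm, J. Math. Phys. **52**, 103511 (2011).

[12] Y.V. Fyodorov, P. Le Doussal, J. Stat. Phys. **164**, 190 (2016).

[13] F. Mezzadri, A.K. Reynolds, B. Winn, Nonlinearity **30**, 1034 (2017).

[14] G. Berkolaiko, J. Kuipers, New J. Phys. **13**, 063020 (2011).

[15] F. Mezzadri, N.J. Simm, J. Math. Phys. **53**, 053504 (2012).

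[16] M. Ledoux, Electron. J. Probab. **9**, 177 (2004).

[17] F.D. Cunden, F. Mezzadri, N. O'Connell, N. Simm, Commun. Math. Phys. **369**, 1091 (2019).

[18] A.A. Rahman, P.J. Forrester, *Linear differential equations for the resolvents of the classical matrix ensembles*, arXiv:1908.04963.

[19] P.J. Forrester, E.M. Rains, *Interrelationships between orthogonal, unitary and symplectic matrix ensembles*, in Random Matrix Models and Their Applications, MSRI Publ. **40**, 171 (2001).

[20] R. Killip, I. Nenciu, Int. Math. Res. Not. **2004**, 2665 (2004).

[21] U. Haagerup, S. Thorbjørnsen, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **15**, 1250003 (2012).

[22] K. Aomoto, SIAM J. Math. Anal. **18**, 545 (1987); J. Kaneko, SIAM J. Math. Anal. **24**, 1086 (1993).

[23] M. Adler, P.J. Forrester, T. Nagao, P. van Moerbeke, J. Stat. Phys. **99**, 141 (2000).

[24] J. Baslingker, *Stochastic domination in beta ensembles*, arXiv:2304.09236.

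[25] H. Dette, W.J. Studden, *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*, Wiley (1997).
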